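\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Rx}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\title{\textbf{\textsc{Optimal Estimation of the Jump Density\\ Below the Detection Threshold}}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a jump diffusion is sampled with step $h$, the threshold that minimizes the expected number of misclassified jumps is close to $B^*=\sigma\sqrt{3h\log(1/h)}$, and its second-order correction depends on the L\'evy density at the origin. We determine how far below $B^*$ this density can be recovered and, as a consequence, how accurately its value at the origin can be estimated. For H\"older smoothness $\beta\le2$ and a time horizon $T=h^{-a}$, the minimax risk has three regimes. Between the classical rate $T^{-\beta/(2\beta+1)}$ and the deconvolution rate $(h/\log(1/h))^{\beta/2}$ lies a plateau, $\beta+1/2<a<\beta+2$, on which a longer sample improves only the constant. We find this constant exactly, with the drift, volatility, and jump intensity all unknown. It corresponds to knowing the density outside $[-bB^*,bB^*]$ and learning nothing inside, where the radius $b$ is a free boundary point of an obstacle problem in the complex plane. Along the plateau $b$ decreases from $1$ to $0$, and $b^2\sim\frac{4}{3\pi}(\beta+2-a)$ at its end. Estimators with nonnegative kernels, including threshold-kernel estimators, cannot attain the constant.
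\end{abstract}

\section{Introduction}

Consider the jump diffusion
\begin{equation}\label{eq:model}
X_t:=\gamma t+\sigma W_t+\sum_{j=1}^{N_t}\zeta_j,
\end{equation}
in which the Brownian motion $W$, the Poisson process $N$ of intensity $\lambda$, and the jumps $\zeta_j$ of common density $f$ are independent. We observe $n$ increments of length $h$, covering a horizon $T=nh$. The thresholding method of \citet{Mancini} attributes an increment to a jump when it is large in absolute value. \citet{FN} showed that the threshold with the fewest expected misclassifications is, to first order,
\[
B^*:=\sigma\sqrt{3h\log(1/h)}.
\]
\citet{FLN} found the next term, which involves the jump component only through $\nu(0)$, where $\nu:=\lambda f$ is the L\'evy density.

The quantity $\nu(0)$ describes exactly those jumps that thresholding misses. In their Section 2.4, \citet{FLN} estimate it by applying a one-sided kernel to the increments that exceed a threshold. They tune the threshold first, obtaining $\sigma\sqrt{4h\log(1/h)}$, and the bandwidth afterwards, and they leave the joint optimization open. We ask a broader question. One jump of size well below $B^*$ cannot be recognized, but a long sample contains many of them. How far below $B^*$ can their distribution be recovered, and what is the smallest error that any method can achieve for $\nu(0)$?

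We give the answer for H\"older smoothness $\beta\in(0,2]$ and horizons $T=h^{-a+o(1)}$. The minimax error has order
\[
T^{-\frac{\beta}{2\beta+1}}\ \ \text{if } a<\beta+\tfrac12,\qquad
\big(h\log\tfrac1h\big)^{\frac\beta2}\ \ \text{if }\beta+\tfrac12<a<\beta+2,\qquad
\big(h/\log\tfrac1h\big)^{\frac\beta2}\ \ \text{if } a>\beta+2.
\]
In the middle range, the horizon can be multiplied by almost $h^{-3/2}$ without changing the rate. Our main result is the exact constant on this plateau. It is governed by a resolution radius $bB^*$, where $b\in(0,1)$ depends only on $a-\beta$ and is determined by a planar obstacle problem. This radius is strictly smaller than the one suggested by the local signal-to-noise ratio, because the density of an increment is analytic and can be extrapolated into the region that the Brownian increments mask.

Much of the high-frequency literature on L\'evy densities stays away from the origin; see \citet{FL09}, \citet{Ueltzhofer}, and \citet{DM}. \citet{CGC} allow a Brownian component and multiply $\nu$ by a power of $x$, which removes its value at $0$. Without a Brownian component, a compound Poisson density can be estimated at the classical rate \citep{Duval,Coca}. At the other extreme, for fixed $h$, one faces a Gaussian deconvolution problem with an atom, and the rates are logarithmic \citep{Gugushvili,vEGS,GvES}. Our first and third regimes are the counterparts of these two situations. To our knowledge, neither the plateau between them nor its constant has been described before. After rescaling, our data form a sparse Gaussian mixture, as in \citet{Ingster}, \citet{DJ}, and \citet{CJL}. Remark \ref{rem:three} explains why the detection boundary of that literature does not give the right radius here.

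Several of our tools are borrowed. Obtaining a linear estimator from a modulus of continuity by duality goes back to \citet{DL} and \citet{Donoho}, and \citet{PW} combined this idea with complex analysis. Exact constants in deconvolution problems where the bias dominates were found by \citet{BT}. Weighted potential theory \citep{ST} was applied to the extrapolation of entire functions by \citet{BDM}. The pairing of an obstacle problem with H\"ormander's $\bar\partial$-estimate comes from the study of weighted Bergman kernels \citep{Berman,AHM}.

Section \ref{sec:main} sets out the framework, defines the resolution radius, and states the main theorem. Section \ref{sec:upper} constructs the estimator and analyzes its bias and variance. Section \ref{sec:lower} gives the matching lower bound and the comparison with threshold-kernel estimators. Section \ref{sec:conclusion} concludes. The longer proofs are collected in the Appendix.

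\section{The Optimal Accuracy at the Origin}\label{sec:main}

\subsection{The Framework and Assumptions}

Fix $\beta\in(0,2]$. For $\psi:\Rx\to\Rx$, let
\[
[\psi]:=\sup_{s\ne t}\frac{|\psi(s)-\psi(t)|}{|s-t|^\beta}\quad(\beta\le1),\qquad
[\psi]:=\sup_{s\ne t}\frac{|\psi'(s)-\psi'(t)|}{|s-t|^{\beta-1}}\quad(\beta>1),
\]
and let $\cH^\beta$ be the space of functions, not necessarily bounded, with $[\psi]<\infty$.

\begin{assumption}\label{as:class}
For fixed $H>0$ and $M\ge1$, the parameter $\theta=(\gamma,\sigma,\nu)$ of \eqref{eq:model} lies in
\[
\Theta:=\Big\{|\gamma|\le M,\quad M^{-1}\le\sigma\le M,\quad \nu\ge0,\quad \lambda=\textstyle\int\nu\le M,\quad [\nu]\le H\Big\}.
\]
\end{assumption}

\begin{assumption}\label{as:sampling}
We observe $\Delta_iX:=X_{ih}-X_{(i-1)h}$ for $i=1,\dots,n$, where $h\to0$, $T=nh\to\infty$, and $\log T/\log(1/h)\to a\in[0,\infty)$.
\end{assumption}

On each unit interval, $\nu$ is within $H$ of an affine function of bounded $L^1$ norm. Hence $\nu$, and also $|\nu'|$ when $\beta>1$, is bounded by some $M_1=M_1(H,M)$. We study the minimax risk
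\[
R_n^*:=\inf_{\hat\nu}\ \sup_{\theta\in\Theta}\ \sigma^{-\beta}\big(\Ex_\theta|\hat\nu-\nu(0)|^2\big)^{1/2},
\]
where the infimum runs over all estimators. The factor $\sigma^{-\beta}$ makes the upper bound below scale with the true volatility rather than with the largest admissible one.

Throughout, $\phi$ is the standard normal density and
\begin{equation}\label{eq:notation}
\begin{gathered}
L:=\sqrt{3\log(1/h)},\qquad \varepsilon:=h^{3/2}=e^{-L^2/2},\qquad w(s):=e^{-(L^2-s^2)_+/2},\\
A:=\tfrac13\big(a-\beta-\tfrac12\big),\qquad \Lambda:=n\varepsilon h^\beta=Th^{\beta+1/2}=e^{(A+o(1))L^2}.
\end{gathered}
\end{equation}
Thus $B^*=\sigma\sqrt h\,L$, the plateau is the range $0<A<1/2$, and $\varepsilon/w(s)=\max\{\varepsilon,e^{-s^2/2}\}$. The letters $c,C$ denote positive constants that depend on neither $h$ nor $\theta$, and $\asymp$ denotes equality up to such constants. The jump part of an increment has an atom of mass $e^{-\lambda h}$ at $0$ and otherwise has density $h\bar\nu$, where
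\begin{equation}\label{eq:nubar}
\bar\nu:=e^{-\lambda h}\sum_{j\ge1}\frac{h^{j-1}}{j!}\,\nu^{*j}.
\end{equation}
Since $\bar\nu$ is the convolution of $\nu$ with a measure of mass at most one, $\bar\nu\le M_1$ and $[\bar\nu]\le H$.

We also need the constant
\[
\kappa_\beta:=\max\{\Psi(0):[\Psi]\le1,\ \Psi=0\text{ outside }[-1,1]\}
=\begin{cases}1,&\beta\le1,\\[2pt] \beta^{-1}\big(1+2^{(2-\beta)/(\beta-1)}\big)^{1-\beta},&\beta>1.\end{cases}
\]
For $\beta\le1$, a maximizer is $\Psi_\beta(x):=(1-|x|^\beta)_+$. For $\beta>1$, we may take $\Psi$ even, and then $-\Psi'(x)\le\min\{2^{\beta-2}x^{\beta-1},(1-x)^{\beta-1}\}$ on $[0,1]$. Equality defines a maximizer $\Psi_\beta$. Indeed, $-\Psi_\beta'$ is the pointwise median of $2^{\beta-2}\operatorname{sgn}(x)|x|^{\beta-1}$ and $\pm(1-|x|)_+^{\beta-1}$, each of which has H\"older constant $1$. In both cases $\Psi_\beta>0$ on $(-1,1)$.

\subsection{The Resolution Radius and Its Approximation}

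We begin with an informal motivation. Change $\nu$ by $h^{\beta/2}$ on an interval of length $\sqrt h$ near $xB^*$. Among the increments of about that size, the change has squared signal-to-noise ratio $\Lambda w(Lx)$. On the exponential scale, this is
\begin{equation}\label{eq:G}
e^{AL^2}w(Lx)=e^{2L^2G_A(x)},\qquad\text{where}\quad G_A(x):=\frac A2-\frac{(1-x^2)_+}{4}.
\end{equation}
Any perturbation reaches the data through its convolution $g$ with $\phi$, which is an entire function. Write $|g(Lz)|=\exp\{L^2(y^2/2-v(z))\}$ for $z=x+iy$. Then $\Delta v\le1$, because $\log|g|$ is subharmonic. A bounded perturbation has $v\ge0$, and an undetectable one has $v\ge G_A$ on the real axis.

Accordingly, for $0<A<1/2$, we define
\begin{equation}\label{eq:obstacle}
\cV_A:=\big\{v:\Cx\to[0,\infty)\text{ continuous}:\ \Delta v\le1,\ \ v\ge G_A\text{ on }\Rx\big\},\qquad V_A:=\inf_{v\in\cV_A}v,
\end{equation}
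where $\Delta v\le 1$ means that $v-y^2/2$ is superharmonic. The \emph{resolution radius} is
\[
b(A):=\max\{x\ge0:V_A(x)=0\}.
\]

\begin{proposition}[\textbf{Properties of the Resolution Radius}]\label{prop:radius}
The function $b$ is well defined, continuous, and strictly decreasing on $(0,1/2)$, with $b(0+)=1$. The function $V_A$ vanishes on the whole strip $|\re z|\le b(A)$. Moreover,
\begin{equation}\label{eq:bbounds}
\frac2\pi(1-2A)\le b(A)^2<1-2A,\qquad\text{and}\qquad b(A)^2\sim\frac2\pi(1-2A)\quad\text{as }A\uparrow\tfrac12.
\end{equation}
\end{proposition}

\subsection{The Minimax Risk}

\begin{theorem}[\textbf{Minimax Risk at the Origin}]\label{thm:main}
Let Assumptions \ref{as:class} and \ref{as:sampling} hold.
\begin{enumerate}
\item[(i)] If $a<\beta+1/2$, then $R_n^*\asymp T^{-\beta/(2\beta+1)}$.
\item[(ii)] If $\beta+1/2<a<\beta+2$, then
\begin{equation}\label{eq:main}
R_n^*\sim\kappa_\beta\,H\,\Big(b(A)\sqrt{3h\log(1/h)}\Big)^{\beta}.
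\end{equation}
\item[(iii)] If $a>\beta+2$, then $R_n^*\asymp(h/\log(1/h))^{\beta/2}$.
\end{enumerate}
The same statements hold if it is known that $\gamma=0$ and $\sigma=1$.
\end{theorem}

Formula \eqref{eq:main} is the worst-case error of an observer who is told $\nu$ exactly outside $[-b(A)B^*,b(A)B^*]$ and must interpolate across the gap. The next result makes this interpretation of $b$ precise.

\begin{corollary}\label{cor:radius}
In case (ii), suppose that $\sigma=1$ is known, and fix $x_0\in\Rx$. The minimax root mean square error for $\nu(x_0B^*)$ is $o((B^*)^\beta)$ if $|x_0|>b(A)$, and is of exact order $(B^*)^\beta$ if $|x_0|<b(A)$.
\end{corollary}

\begin{remark}\label{rem:three}
Two simpler guesses for the radius are both wrong. The local signal-to-noise ratio in \eqref{eq:G} exceeds one when $x^2>1-2A$. In the other direction, a perturbation of one sign supported in $[-rB^*,rB^*]$ corresponds to $v=(|x|-r)_+^2/2$. For $A\ge1/4$, this function belongs to $\cV_A$ exactly when $r^2\le\frac12(1-2A)$, which is the calculation behind the boundary of \citet{Ingster} and \citet{DJ}. By \eqref{eq:bbounds}, the true coefficient of $1-2A$ lies strictly between $1/2$ and $1$, and it tends to $2/\pi$ at the end of the plateau.
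\end{remark}

\section{An Optimal Kernel Estimator of the Jump Density}\label{sec:upper}

In this section we prove the upper bound in \eqref{eq:main}. The estimator uses a signed kernel that annihilates the Brownian increments in expectation instead of discarding them.

\subsection{Kernel Selection}

\begin{proposition}[\textbf{The Optimal Kernel}]\label{prop:kernel}
Fix $0<A'<1/2$ and $x_0\in\Rx$. For large $L$, there are a number $\omega_L$ and a real function $k=k_L$, vanishing outside $[-L^2,L^2]$, such that
\begin{align}
&\int k^2/w\le\omega_L^2\,e^{A'L^2},\label{eq:k1}\\
&\int k\,P\phi=0\quad\text{for every polynomial $P$ of degree at most }20,\label{eq:k2}\\
&\Big|\int k\,(\psi*\phi)-\psi(Lx_0)\Big|\le\omega_L[\psi]\quad\text{for every }\psi\in\cH^\beta,\label{eq:k3}\\
&\limsup_{L\to\infty}L^{-\beta}\omega_L\le\sup\big\{\Psi(x_0):[\Psi]\le1,\ \Psi=0\text{ outside }[-b(A'),b(A')]\big\}.\label{eq:k4}
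\end{align}
For $x_0=0$, the right-hand side of \eqref{eq:k4} equals $\kappa_\beta b(A')^\beta$.
\end{proposition}

We use the first $\lfloor n/2\rfloor$ increments to estimate $\sigma$ from below. Let $c_n$ be the average of $\cos(\Delta_iX/\sqrt h)$ over them. Set $\hat\sigma^2:=-2\log c_n-h^{1/4}$ when this is defined and positive, and $\hat\sigma:=1$ otherwise. With the remaining $n'=\lceil n/2\rceil$ increments and a kernel $k$, define
\begin{equation}\label{eq:estimator}
\tilde\nu:=\frac1{n'\varepsilon\hat\sigma}\sum_{i>n-n'}k\Big(\frac{\Delta_iX}{\hat\sigma\sqrt h}\Big).
\end{equation}
The estimator $\hat\nu$ is the projection of $\tilde\nu$ onto $[0,M_1]$.

\subsection{Bias and Variance}\label{sec:bias}

Since $\Ex c_n=e^{-\sigma^2/2}+O(h)$ and $n\ge1/h$, Hoeffding's inequality shows that the event
\[
\mathcal G:=\{0\le\sigma^2-\hat\sigma^2\le2h^{1/4}\}
\]
fails with probability at most $2e^{-c/\sqrt h}$. Because $\hat\nu$ is bounded, the complement of $\mathcal G$ contributes negligibly to the risk. We therefore condition on the first half of the sample and assume that $\mathcal G$ holds.

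The continuous part of $\Delta_iX/(\hat\sigma\sqrt h)$ then has the law of $Z+D$, where $Z\sim N(0,1)$ and $D\sim N(\gamma\sqrt h/\hat\sigma,\ \sigma^2/\hat\sigma^2-1)$ are independent. Let $\phi_D$ be the density of $Z+D$. The standardized increment has density
\begin{equation}\label{eq:density}
e^{-\lambda h}\phi_D+\varepsilon\hat\sigma\,\psi*\phi,\qquad\text{where}\quad\psi(s):=\Ex\,\bar\nu\big(\hat\sigma\sqrt h\,(s-D)\big).
\end{equation}
Hence the conditional mean of $\tilde\nu$ is
\begin{equation}\label{eq:mean}
\frac{e^{-\lambda h}}{\varepsilon\hat\sigma}\int k\phi_D+\int k\,(\psi*\phi).
\end{equation}
The variable $\hat\sigma\sqrt hD$ has mean $\gamma h$ and variance at most $2h^{5/4}$, so $\psi(0)=\bar\nu(-\gamma h)+O(h^{5\beta/8})$. Expanding \eqref{eq:nubar}, we obtain
\begin{equation}\label{eq:psi}
0\le\psi\le M_1,\qquad[\psi]\le H(\sigma\sqrt h)^\beta,\qquad\psi(0)=\nu(0)+h\,d_\theta+O(h^{5\beta/8}).
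\end{equation}
Here $d_\theta:=\frac12\nu*\nu(0)-\lambda\nu(0)-\gamma\nu'(0)$ if $\beta>1$, and $d_\theta:=0$ if $\beta\le1$. In either case $d_\theta$ is bounded on $\Theta$.

\begin{proof}[\textbf{Proof of the upper bound in Theorem \ref{thm:main}(ii)}]
Fix $A'\in(0,A)$ and take $k$ from Proposition \ref{prop:kernel} with $x_0=0$. We have $\phi_D=\phi e^Q$, where $Q$ is a quadratic polynomial with coefficients $O(h^{1/4})$. Thus $|Q|\le Ch^{1/4}L^4\to0$ on the support of $k$. By \eqref{eq:k1},
\[
\Big(\int|k|\phi\Big)^2\le\int k^2\phi\le\varepsilon\int k^2/w\le\omega_L^2.
\]
Applying \eqref{eq:k2} to $P=\sum_{j\le10}Q^j/j!$, we bound the first term of \eqref{eq:mean} by
\[
C\varepsilon^{-1}(h^{1/4}L^4)^{11}\omega_L\le h^{5/4}L^C.
\]
By \eqref{eq:k3} and \eqref{eq:psi}, the second term differs from $\nu(0)$ by at most $\omega_LH(\sigma\sqrt h)^\beta+O(h^{\beta/2})$.

On the support of $k$, the density \eqref{eq:density} is at most $C\varepsilon/w$. The conditional variance of $\tilde\nu$ is therefore at most
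\[
\frac{C}{n\varepsilon}\int k^2/w\le C\omega_L^2h^\beta\,\frac{e^{A'L^2}}{\Lambda}=o(h^\beta).
\]
Projection does not increase the error, so \eqref{eq:k4} gives $\limsup R_n^*/(\sqrt hL)^\beta\le\kappa_\beta Hb(A')^\beta$. Now let $A'\uparrow A$ and use the continuity of $b$.
\end{proof}

\section{Lower Bounds and Threshold-Kernel Estimators}\label{sec:lower}

\subsection{Undetectable Perturbations}

In this section $\gamma=0$ and $\sigma=1$. The first result converts a perturbation of $\nu$ into a pair of hypotheses, accounting for intervals with several jumps.

\begin{lemma}\label{lem:two}
Fix $0<H'<H$. Let $\psi=\psi_L$ satisfy $[\psi]\le1$ and $|\psi(s)|\le L^C/(1+s^2)$. Put $g:=\psi*\phi$, $\Gamma:=\sup_s(1+s^2)|g(s)|$, and
\[
\nu_\pm(x):=\frac{c_0}{1+x^2}\pm H'h^{\beta/2}\psi\big(x/\sqrt h\big).
\]
For a small fixed $c_0>0$ and all small $h$, we have $(0,1,\nu_\pm)\in\Theta$. The corresponding densities $p_\pm$ of $\Delta_iX/\sqrt h$ satisfy
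\begin{equation}\label{eq:pdiff}
p_\pm\asymp p_*:=\phi+\varepsilon\rho,\qquad|p_+-p_-|\le C\varepsilon h^{\beta/2}\big(|g|+\Gamma p_*\big),
\end{equation}
where $\rho(s):=1/(1+hs^2)$. If, in addition,
\begin{equation}\label{eq:undetectable}
\Lambda\Big(\int g(s)^2w(s)(1+s^2)\,ds+\varepsilon\Gamma^2\Big)\to0,
\end{equation}
then every estimator of $\nu(x_0B^*)$ has root mean square error at least $(1-o(1))H'h^{\beta/2}|\psi(Lx_0)|$ under $\nu_+$ or under $\nu_-$.
\end{lemma}

The second result says that a bump inside the resolution radius can be made undetectable by a small correction.

\begin{proposition}[\textbf{Hiding a Bump}]\label{prop:hide}
Let $0<A<1/2$ and $0<r<b(A)$. There are $A_1>A$ and, for large $L$, functions $\psi=\psi_L$ with $[\psi]\le1$ and $|\psi(s)|\le L^C/(1+s^2)$ such that
\[
\sup_s\Big|\psi(s)-(rL)^\beta\Psi_\beta\Big(\frac s{rL}\Big)\Big|=o(L^\beta),\qquad
\int(\psi*\phi)(s)^2\,w(s)(1+s^2)\,ds\le e^{-A_1L^2}.
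\]
\end{proposition}

\begin{proof}[\textbf{Proof of the lower bound in Theorem \ref{thm:main}(ii)}]
Take $\psi$ from Proposition \ref{prop:hide}. Then $\Gamma\le L^C$, and \eqref{eq:undetectable} holds because $A<\min\{A_1,1/2\}$. Lemma \ref{lem:two} with $x_0=0$ gives $\liminf R_n^*/(\sqrt hL)^\beta\ge\kappa_\beta H'r^\beta$. Let $H'\uparrow H$ and $r\uparrow b(A)$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:radius}}]
If $|x_0|<b(A)$, choose $r>|x_0|$ in the preceding proof. Since $\Psi_\beta(x_0/r)>0$, the error is at least $c(B^*)^\beta$. For the upper bounds, use \eqref{eq:estimator} with $\hat\sigma=1$ and the kernel of Proposition \ref{prop:kernel} for the point $x_0$. In \eqref{eq:density} we now have $\psi(Lx_0)=\bar\nu(x_0B^*-\gamma h)=\nu(x_0B^*)+O(h^{\beta/2})$. The argument of Section \ref{sec:bias} then bounds the error by $(H\omega_L+C)h^{\beta/2}$. By \eqref{eq:k4}, $\omega_L=O(L^\beta)$ always. If $|x_0|>b(A)$, we can choose $A'<A$ with $b(A')<|x_0|$, and then $\omega_L=o(L^\beta)$.
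\end{proof}

\subsection{Comparison with Nonnegative Kernels}

With a common deterministic threshold $B$ and a deterministic bandwidth $\delta$, the product $\hat\lambda\hat f(0)$ of the estimators in \citet{FLN} has the form
\begin{equation}\label{eq:positive}
\check\nu=\frac1T\sum_{i=1}^nJ_n(\Delta_iX),\qquad J_n\ge0,
\end{equation}
with $J_n(x)=(2\delta)^{-1}K((|x|-B)/\delta)\mathbf 1_{\{|x|>B\}}$. The next result covers every joint choice of $B$, $\delta$, and $K\ge0$.

\begin{proposition}\label{prop:positive}
For any deterministic measurable functions $J_n\ge0$,
\[
\liminf_{n\to\infty}\ \big((3+\beta)h\log(1/h)\big)^{-\beta/2}\sup_{\nu:\,(0,1,\nu)\in\Theta}|\Ex\check\nu-\nu(0)|\ \ge\ \kappa_\beta H.
\]
\end{proposition}

\begin{proof}
We may pass to a subsequence along which the supremum is $O(h^{\beta/2}L^\beta)$. Put $k(s):=\sqrt hJ_n(\sqrt hs)$, so that $\Ex\check\nu=\varepsilon^{-1}\int kp$ when $\Delta_iX/\sqrt h$ has density $p$. Taking $\nu=0$ gives
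\[
\int k\phi\le C\varepsilon h^{\beta/2}L^\beta=CL^\beta e^{-r_0^2L^2/2},\qquad r_0^2:=1+\beta/3.
\]
Fix $0<r<r'<r_0$ and apply Lemma \ref{lem:two} to $\psi(s)=(rL)^\beta\Psi_\beta(s/(rL))$. The mean of $\check\nu$ under $\nu_-$ is bounded, so $\int kp_*\le C\varepsilon$ and $\int k\rho\le C$. We have $|g|\le CL^\beta$ everywhere, and $|g(s)|\le CL^\beta e^{-(|s|-rL)^2/2}=o(\rho(s))$ uniformly in $|s|\ge r'L$. Therefore
\[
\int k|g|\le CL^\beta e^{r'^2L^2/2}\int k\phi+o(1)\int k\rho\to0.
\]
By \eqref{eq:pdiff}, the means of $\check\nu$ under $\nu_+$ and $\nu_-$ differ by $o(h^{\beta/2})$, whereas $\nu_+(0)-\nu_-(0)=2\kappa_\beta H'(r\sqrt hL)^\beta$. Let $H'\uparrow H$ and $r\uparrow r_0$.
\end{proof}

Thus nonnegative kernels cannot do better than the radius $\sigma\sqrt{(3+\beta)h\log(1/h)}$, however long the sample. For $\beta=1$, this is the threshold proposed by \citet{FLN}. On the plateau, the risk of \eqref{eq:positive} exceeds the minimax risk by a factor of at least $\{(3+\beta)/(3b(A)^2)\}^{\beta/2}$ in the limit. This factor is always larger than one and tends to infinity as $a\uparrow\beta+2$.

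\section{Conclusion and Future Work}\label{sec:conclusion}

The threshold $B^*$ was introduced to classify single increments. We have shown that it is also the resolution limit for the jump density at the start of the plateau, and that longer samples reduce this limit to $b(A)B^*$. Reaching the limit requires a signed kernel. Not knowing the drift and the volatility costs nothing to first order.

Several questions remain open. We have no closed form for $b$ beyond \eqref{eq:bbounds}, and we do not treat the boundary values $a=\beta+1/2$ and $a=\beta+2$. The optimal kernel is obtained by duality and depends on $\beta$, so explicit and adaptive versions would be useful. The asymptotics are in $\log(1/h)$, and we make no claim about finite-sample gains. Finally, smoothness $\beta>2$ would require a further correction for multiple jumps, and time-varying volatility would require a local version of \eqref{eq:k2}.

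\appendix
\section{Proof of the Main Results}

Recall that a continuous $v$ satisfies $\Delta v\le1$ if and only if, at each $z$, its mean over every sufficiently small circle of radius $t$ about $z$ is at most $v(z)+t^2/4$. For $v$ defined on all of $\Cx$, the inequality then holds for every $t$. We will use the following consequence.
\begin{quote}
\emph{Gluing rule.} Let $v$ be continuous. Suppose that near each point $z$ there is a continuous $v_z\ge v$ with $v_z(z)=v(z)$ and $\Delta v_z\le1$. Then $\Delta v\le1$.
\end{quote}

\begin{lemma}\label{lem:V}
We have $V_A\in\cV_A$, $V_A\le1/4$, and $|V_A(z+\zeta)-V_A(z)|\le2|\zeta|^{1/2}$ for $|\zeta|\le1$. Moreover, $V_A(x+iy)\le V_A(x)$, and $V_A(x)$ is a nondecreasing function of $|x|$.
\end{lemma}

\begin{proof}
The constant $A/2$ lies in $\cV_A$, so $V_A\le1/4$. The class $\cV_A$ is invariant under reflection in either axis, and hence so is $V_A$.

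Let $v\in\cV_A$ and $x_1\in\Rx$. On the upper half of the unit disc about $x_1$, the function $m(z):=\re(-i(z-x_1))^{1/2}$ is harmonic and lies between $(|z-x_1|/2)^{1/2}$ and $|z-x_1|^{1/2}$. Since $G_A\le1/4$ and $G_A$ is $\frac12$-Lipschitz, we have $v-y^2/2\ge G_A(x_1)-2m$ on the boundary of the half-disc. By the minimum principle, this also holds inside. The lower half-disc is treated in the same way, so $v(x_1+\zeta)\ge G_A(x_1)-2|\zeta|^{1/2}$ for $|\zeta|\le1$. Thus $v(\cdot+\zeta)+2|\zeta|^{1/2}\in\cV_A$, and taking the infimum over $v$ gives the H\"older bound. The mean value inequality passes to the infimum, so $V_A\in\cV_A$.

Fix $t>0$ and let $z^*$ be the reflection of $z$ in the line $\{x=t\}$. Define $v(z):=V_A(z)$ for $x\ge t$ and $v(z):=\min\{V_A(z),V_A(z^*)\}$ for $x<t$. The gluing rule gives $\Delta v\le1$. For real $x<t$ we have $|2t-x|\ge|x|$, so $v\ge G_A$ on $\Rx$. Hence $v\ge V_A$, which says that $V_A(z)\le V_A(z^*)$ for $x<t$. This proves the monotonicity in $|x|$.

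Next, reflect in the line $\{y=t\}$ and take the minimum on $\{y>t\}$, which leaves the values on $\Rx$ unchanged. The same argument gives $V_A(x+2it)\le V_A(x)$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:radius}}]
\emph{Step 1: an explicit element of $\cV_A$.} Let $r^2:=\frac2\pi(1-2A)$ and $G^0(x):=x^2/4-\pi r^2/8$, so that $G^0-G_A=(x^2-1)_+/4$. Put
\[
\Omega:=\{x>0,\ x^2-y^2>r^2\},\qquad S:=[\sqrt2r,\infty),\qquad q(z):=(2r^2-z^2)^{1/2},
\]
with the principal branch of the square root. On the simply connected set $\Omega\setminus S$, define
\[
v^0(z):=\frac{y^2}2+\frac12\re\int_r^z(\zeta-q(\zeta))\,d\zeta.
\]
There $\Delta v^0=1$, $\partial_xv^0=(x-\re q)/2$, and $\partial_yv^0=(y+\im q)/2$.

On the hyperbola $\partial\Omega$ we have $q(z)=\bar z$, so $v^0$ and its gradient vanish there. In $\Omega$, the numbers $q^2$ and $z^2$ have opposite imaginary parts and $\re q^2<\re z^2$. It follows that $\re q\le x$, and hence $v^0\ge0$. The function $v^0$ is even in $y$ and extends continuously to $S$, where $\partial_yv^0(x\pm i0)=\mp\frac12(x^2-2r^2)^{1/2}$. So $S$ contributes a negative measure to $\Delta v^0$. Extend $v^0$ by zero to the rest of $\{x\ge0\}$ and then evenly in $x$. We obtain $\Delta v^0\le1$ on $\Cx$.

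For real $x\ge r$, we have $(v^0-G^0)'=-\frac12\re q$, while
\[
(v^0-G^0)(r)=\Big(\frac\pi8-\frac14\Big)r^2=\frac12\int_r^{\sqrt2r}(2r^2-x^2)^{1/2}dx.
\]
Thus $v^0\ge G^0$ on $[r,\infty)$, with equality on $S$. Since $G^0<0$ on $[-r,r]$, we conclude that $v^0\in\cV_A$ and $V_A(r)=0$.

Also $V_A(x)\ge G_A(x)>0$ for $x>\sqrt{1-2A}$. So $b(A)$ is well defined and lies in $[r,\sqrt{1-2A}]$. By Lemma \ref{lem:V}, $V_A$ vanishes on the strip $|x|\le b(A)$.

\emph{Step 2: the strict upper bound.} Let $x_1:=\sqrt{1-2A}$ and $0<t<1-x_1$. On $I:=[x_1+t/2,x_1+t]$ we have $V_A\ge G_A\ge x_1t/4$. The function $V_A+(t^2-|z-x_1|^2)/4$ is nonnegative and superharmonic in the disc $|z-x_1|<t$. Hence $V_A(x_1)+t^2/4\ge cx_1t/4$, where $c>0$ is the harmonic measure of $I$ at the center of the slit disc. By scaling, $c$ does not depend on $t$. Taking $t$ small gives $V_A(x_1)>0$.

\emph{Step 3: the limit $A\uparrow1/2$.} Here $r\to0$. On $\Omega$ we have $|\arg z|<\pi/4$. So, once $|z|/r$ exceeds an absolute constant, $|\arg q^2|\in[0.45\pi,\pi]$ and $|q|\ge|z|/2$. By homogeneity, there are absolute constants $C_1,C_2$ such that the function
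\[
m(z):=C_1r^{5/2}-C_2\re\big(q(z)^{5/2}\big),
\]
which is harmonic in $\Omega\setminus S$ and continuous on $\overline\Omega$, satisfies $m(z)\ge|z|^{5/2}$ on $\overline\Omega$.

The function $V_A-v^0+m$ is superharmonic in $\Omega\setminus S$ and nonnegative on $\partial\Omega$. It is nonnegative on $S$, because $V_A-v^0\ge-(x^2-1)_+/4$ there. It tends to $+\infty$ at infinity, because $v^0=O(|z|^2)$. It is therefore nonnegative throughout. For $r\le x\le\sqrt2r$ we have $0\le q\le r$, and so
\[
V_A(x)\ge v^0(x)-C_1r^{5/2}\ge\tfrac14(x-r)^2-C_1r^{5/2}.
\]
Together with the monotonicity of $V_A$, this gives $b(A)\le r+Cr^{5/4}$ for small $r$, which completes \eqref{eq:bbounds}.

\emph{Step 4: continuity and monotonicity.} Let $0<A<A+\eta<1/2$ and $b:=b(A)$. We claim that
\begin{equation}\label{eq:bcont}
\eta\le b(A)-b(A+\eta)\le4\sqrt\eta.
\end{equation}
The first inequality holds because $V_{A+\eta}(\cdot-\eta)\in\cV_A$. The second is trivial unless $\sqrt\eta\le b/4$. In that case, let
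\[
v:=V_A+\tfrac12\min\big\{\eta,\ (|x|-b+\sqrt\eta)_+^2\big\}.
\]
In the open strip $|x|<b$ we have $V_A=0$, and hence $\Delta v\le1$. At all other points, the gluing rule applies with $v_z=V_A+\eta/2$. Clearly $v(x)\ge G_{A+\eta}(x)$ for $|x|\ge b$. For $|x|=b-d$ with $0\le d\le b$, the inequality $G_A(b)\le0$ gives $G_A(x)\le-bd/4$, and so
\[
v(x)\ge\frac\eta2-\sqrt\eta\,d\ge\frac\eta2-\frac{bd}4\ge G_{A+\eta}(x).
\]
Thus $v\in\cV_{A+\eta}$ and $b(A+\eta)\ge b-\sqrt\eta$, which proves \eqref{eq:bcont}. The same computation, with $(A,\eta,b)$ replaced by $(0,A,1)$, shows that $\frac12(|x|-1+\sqrt A)_+^2\in\cV_A$ for $A\le1/16$. Hence $b(0+)=1$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:kernel}}]
Write $\|g\|_w^2:=\int_{-L^2}^{L^2}g^2w$. Call $(\psi,P)$ \emph{admissible} if $[\psi]\le1$, $P$ is a real polynomial of degree at most $20$, and $\|\psi*\phi+P\phi\|_w\le e^{-A'L^2/2}$. Let $\omega_L$ be the supremum of $|\psi(Lx_0)|$ over admissible pairs. All the bounds in Steps 1 and 2 are uniform over such pairs.

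\emph{Step 1: removing $P$.} Let $g:=\psi*\phi$, and let $p$ be the Taylor polynomial of $\psi$ at $0$ of degree $\lceil\beta\rceil-1$. Then $|\psi(s)-p(s)|\le|s|^\beta$ and, since $\phi$ is even, $|g-\psi|\le C$. On $[-1,1]$ we have $w\ge e^{-L^2/2}$. Since $A'<1/2$, it follows that
\[
\|p+P\phi\|_{L^2[-1,1]}\le Ce^{(1/4-A'/2)L^2}.
\]
The functions $1,s,\phi,s\phi,\dots,s^{20}\phi$ are linearly independent on $[-1,1]$, so the coefficients of $P$ obey a bound of the same form. As $w(s)\le e^{(s^2-L^2)/2}$, we get $\|P\phi\|_w\le Ce^{-A'L^2/2}$, and therefore
\begin{equation}\label{eq:gsmall}
\|g\|_w\le Ce^{-A'L^2/2}.
\end{equation}
Because $w=1$ on $[L,2L]$, this gives $\|p\|_{L^2[L,2L]}\le CL^{\beta+1/2}$. Hence $|p(Lx)|\le CL^\beta(1+|x|)$, and
\begin{equation}\label{eq:growth}
|\psi(Lx)|\le CL^\beta(1+x^2),\qquad x\in\Rx.
\end{equation}
In particular, $\omega_L<\infty$.

\emph{Step 2: propagation of smallness.} The function $g$ is entire. Let
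\[
E(z):=\int_{-1}^1|g(Lz+t)|^2dt.
\]
We claim that $E(x)\to0$ for each real $x$ with $|x|>b(A')$. We may assume $g\not\equiv0$. Then $\log E$ is continuous and subharmonic, since $E$ is the squared norm of a nonvanishing holomorphic map into a Hilbert space. From \eqref{eq:growth} and the identity $|\phi(s+it)|=\phi(s)e^{t^2/2}$,
\begin{equation}\label{eq:E1}
E(z)\le CL^4(1+x^2)^2e^{L^2y^2},\qquad z\in\Cx.
\end{equation}
Since $\log w$ is $L$-Lipschitz, \eqref{eq:gsmall} and \eqref{eq:G} give
\begin{equation}\label{eq:E2}
E(x)\le Ce^Le^{-2L^2G_{A'}(x)},\qquad x\in\Rx,\ |x|\le L-1.
\end{equation}
Fix $\vartheta\in(0,1)$ and set
\[
v(z):=\frac{y^2}2+\frac{\vartheta x^2}2+\vartheta-\frac{\log E(z)}{2L^2}.
\]
Then $\Delta v\le1+\vartheta$. For large $L$, \eqref{eq:E1} gives $v\ge\vartheta x^2/4\ge0$. We also have $v\ge G_{A'}$ on $\Rx$: this follows from \eqref{eq:E2} when $|x|\le L-1$, and from $\vartheta x^2/4\ge1/4$ otherwise. Consequently $v/(1+\vartheta)+\vartheta\in\cV_{A'}$, and so $V_{A'}\le v+\vartheta$. On the real axis, this reads
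\[
\frac{\log E(x)}{2L^2}\le-V_{A'}(x)+\vartheta\Big(2+\frac{x^2}2\Big).
\]
If $|x|>b(A')$, the right-hand side is negative for small $\vartheta$, which proves the claim.

\emph{Step 3: compactness.} Take a sequence $L\to\infty$ and admissible pairs along which $L^{-\beta}|\psi(Lx_0)|$ tends to $\limsup L^{-\beta}\omega_L$. The functions $x\mapsto L^{-\beta}\psi(Lx)$ have seminorm at most $1$ and are locally bounded by \eqref{eq:growth}. By the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly to some $\Psi$ with $[\Psi]\le1$. Since $|g-\psi|\le C$, we have $L^{-2\beta}E(x)\to2\Psi(x)^2$. By Step 2, $\Psi$ vanishes outside $[-b(A'),b(A')]$. This proves \eqref{eq:k4}.

\emph{Step 4: duality.} By homogeneity, every $\psi\in\cH^\beta$ and every $P$ of degree at most $20$ satisfy
\[
|\psi(Lx_0)|\le\omega_L\big([\psi]+e^{A'L^2/2}\|\psi*\phi+P\phi\|_w\big).
\]
The linear functional $(\psi,\psi*\phi+P\phi)\mapsto\psi(Lx_0)$ is defined on a subspace of $\cH^\beta\times L^2([-L^2,L^2],w\,ds)$. By the Hahn--Banach theorem, it extends to the whole product with the same seminorm bound. By the Riesz representation theorem, the extension has the form $(\psi,g)\mapsto\ell(\psi)+\int kg$, where $|\ell(\psi)|\le\omega_L[\psi]$ and $k$ satisfies \eqref{eq:k1}. Taking $\psi=0$ gives \eqref{eq:k2}, and taking $P=0$ gives \eqref{eq:k3}.
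\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:two}}]
Let $\nu_0(x):=c_0/(1+x^2)$, with $c_0$ so small that $[\nu_0]\le H-H'$ and $\int\nu_0\le M/2$. For $|\tau|\le1$, put $\nu_\tau:=\nu_0+\tau H'h^{\beta/2}\psi(\cdot/\sqrt h)$ and $\lambda_\tau:=\int\nu_\tau$. For small $h$ we have $|\nu_\tau-\nu_0|\le\nu_0/2$, so $(0,1,\nu_\tau)\in\Theta$. The density of $\Delta_iX/\sqrt h$ is
\[
p_\tau=e^{-\lambda_\tau h}\phi+\varepsilon\,\bar\nu_\tau(\sqrt h\,\cdot)*\phi.
\]
The $j$-fold convolution of the standard Cauchy density is at most $j$ times that density, so $\bar\nu_\tau(\sqrt h\,\cdot)\asymp\rho$. Also $\rho*\phi\asymp\rho$, because $\rho(s-t)/\rho(s)$ and its reciprocal are at most $2(1+t^2)$. Hence $p_\tau\asymp p_*$.

The jump part of $\Delta_iX/\sqrt h$ is compound Poisson with L\'evy density $\varepsilon\nu_\tau(\sqrt h\,\cdot)$. Differentiating the exponential series term by term gives
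\[
\partial_\tau p_\tau=H'\varepsilon h^{\beta/2}\Big(\psi*p_\tau-p_\tau\int\psi\Big).
\]
Here $|\int\psi|=|\int g|\le\pi\Gamma$. By the semigroup property of the Cauchy densities,
\[
|\psi*p_\tau|\le|g|+C\varepsilon\,\rho*|g|\le|g|+C\varepsilon\Gamma\rho.
\]
Integrating over $\tau$ proves \eqref{eq:pdiff}.

Since $p_*(s)\ge c\varepsilon/\{w(s)(1+s^2)\}$, the quantity $n\int(p_+-p_-)^2/p_-$ is at most a constant times the left-hand side of \eqref{eq:undetectable}. Under that condition, the laws $P_\pm$ of the sample are therefore at total variation distance $o(1)$. Let $m_\pm:=\nu_\pm(x_0B^*)$. For any estimator $\hat m$,
\[
\max_\pm\Ex_\pm(\hat m-m_\pm)^2\ge\frac12\int\big\{(\hat m-m_+)^2+(\hat m-m_-)^2\big\}\,d(P_+\wedge P_-)\ge\frac{(m_+-m_-)^2}4\,(1-o(1)).
\]
This is the last assertion.
\end{proof}

The next proof uses the one-dimensional case of Theorem 4.4.2 in \citet{Hormander}: \emph{if $\varphi$ is subharmonic on $\Cx$ and $\int|U|^2e^{-\varphi}<\infty$, then the equation $\bar\partial u=U$ has a distributional solution with}
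\begin{equation}\label{eq:hormander}
\int_\Cx|u|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int_\Cx|U|^2e^{-\varphi}.
\end{equation}
We write $\cF F(\xi):=\int e^{i\xi s}F(s)\,ds$ for the Fourier transform.

\begin{proof}[\textbf{Proof of Proposition \ref{prop:hide}}]
By the continuity of $b$, choose $A_2\in(A,1/2)$ with $b(A_2)>r$. Choose $\vartheta\in(0,A_2-A)$, and put $A_1:=A_2-\vartheta$ and $V:=(1-\vartheta)V_{A_2}$. Then $V\ge0$, $\Delta V\le1-\vartheta$, and $V=0$ on the strip $|x|\le b(A_2)$. Since $V\ge V_{A_2}-\vartheta/4$, \eqref{eq:G} gives
\begin{equation}\label{eq:Vreal}
e^{-2L^2V(x)}\,w(Lx)\le e^{-(A_2-\vartheta/2)L^2},\qquad x\in\Rx.
\end{equation}

\emph{Step 1: the uncorrected bump.} Let $\psi_0$ be the convolution of $(rL)^\beta\Psi_\beta(\cdot/(rL))$ with $\phi$. It differs from that function by $O(1)$ uniformly, and it satisfies $[\psi_0]\le1$ and $|\psi_0(s)|\le L^C/(1+s^2)$. Let $g_0:=\psi_0*\phi$, and let $d(z)$ be the distance from $z$ to $[-r,r]$. For real $t$, we have $|e^{-(Lz-Lt)^2/4}|=e^{L^2y^2/2-L^2|z-t|^2/4}$. Hence
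\begin{equation}\label{eq:g0}
|g_0(Lz)|^2\le L^Ce^{L^2y^2-L^2d(z)^2/2}.
\end{equation}

\emph{Step 2: the correction.} Fix a smooth $\chi:\Cx\to[0,1]$ that equals $1$ near $[-r,r]$ and has compact support in the strip $|x|<b(A_2)$. Define
\[
\varphi:=L^2y^2-2L^2V-12\log(1+|z|^2),\qquad U(z):=g_0(Lz)\,\bar\partial\chi(z).
\]
For large $L$, we have $\Delta\varphi\ge2\vartheta L^2-48\ge0$. On the support of $U$, $V$ vanishes and $d$ is bounded away from zero, so $\int|U|^2e^{-\varphi}\le e^{-cL^2}$ by \eqref{eq:g0}. Take $u$ from \eqref{eq:hormander}. Then
\[
g(Lz):=\chi(z)g_0(Lz)-u(z)
\]
is annihilated by $\bar\partial$ and so defines an entire function $g$. Put $F:=g-g_0$. Using \eqref{eq:hormander}, \eqref{eq:g0}, the bound $V\ge0$, and the fact that $V=0$ on the support of $\chi$, we obtain
\begin{equation}\label{eq:L2}
\int_\Cx|g(Lz)|^2e^{-L^2y^2+2L^2V}(1+|z|^2)^{10}\le L^C,\qquad
\int_\Cx|F(Lz)|^2e^{-L^2y^2}(1+|z|^2)^{10}\le e^{-cL^2}.
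\end{equation}

\emph{Step 3: pointwise bounds.} For an entire function $\Phi$, the mean value inequality applied to $z'\mapsto\Phi(z')e^{iL^2y(z'-z)}$ gives
\[
|\Phi(z)|^2e^{-L^2y^2}\le CL^2\int_{|z'-z|\le1/L}|\Phi(z')|^2e^{-L^2(\im z')^2}.
\]
On this disc, $2L^2|V(z')-V(z)|\le4L^{3/2}$ by Lemma \ref{lem:V}. The first bound in \eqref{eq:L2} therefore yields, for real $x$,
\[
|g(Lx)|^2\le L^Ce^{4L^{3/2}}e^{-2L^2V(x)}(1+x^2)^{-10}.
\]
Combined with \eqref{eq:Vreal}, this shows that, for large $L$,
\begin{equation}\label{eq:ghidden}
\int_\Rx|g(s)|^2w(s)(1+s^2)\,ds\le e^{-A_1L^2}.
\end{equation}
The second bound in \eqref{eq:L2} yields, after decreasing $c$ to absorb powers of $L$,
\[
|F(s)|\le e^{-cL^2}e^{(\im s)^2/2}(1+|s|)^{-10},\qquad s\in\Cx.
\]

\emph{Step 4: deconvolution.} Shifting the line of integration to $\im s=\xi$, we get
\[
|(\cF F)^{(j)}(\xi)|\le Ce^{-cL^2}e^{-\xi^2/2}(1+|\xi|)^{j-9},\qquad j=0,1,2.
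\]
So $e^{\xi^2/2}\cF F(\xi)$ and its first two derivatives are bounded by $Ce^{-cL^2}(1+|\xi|)^{-7}$. Its inverse Fourier transform $\psi_1$ therefore satisfies $\psi_1*\phi=F$ on $\Rx$ and
\[
(1+s^2)|\psi_1(s)|+|\psi_1'(s)|+|\psi_1''(s)|\le Ce^{-cL^2}.
\]
In particular, $[\re\psi_1]\to0$. Set $\psi:=(\psi_0+\re\psi_1)/(1+[\re\psi_1])$. Then $[\psi]\le1$ and $|\psi*\phi|\le|g|$ on $\Rx$. The assertions now follow from Step 1 and \eqref{eq:ghidden}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}(i)}]
Let $\delta:=T^{-1/(2\beta+1)}$, so that $\delta/\sqrt h\ge h^{-c}$. Let $K$ be the uniform density on $\{1\le|x|\le2\}$, and consider the estimator $(T\delta)^{-1}\sum_iK(\Delta_iX/\delta)$. Increments without jumps contribute at most $C(h\delta)^{-1}e^{-c\delta^2/h}$ to its mean, which is smaller than any power of $h$. The other increments contribute
\[
\Ex\int K(x)\,\bar\nu(\delta x-\gamma h-\sigma W_h)\,dx=\nu(0)+O(\delta^\beta+h^{\beta/2}).
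\]
The variance is at most $C/(T\delta)$ times the mean. The risk is therefore $O(\delta^\beta)$.

For the lower bound, take $\gamma=0$, $\sigma=1$, and $\nu_\pm:=\nu_0\pm H'\delta^\beta\Psi_\beta(\cdot/\delta)$, with $\nu_0$ as in the proof of Lemma \ref{lem:two}. Even if the whole path on $[0,T]$ is observed, the Kullback--Leibler divergence is at most $T\int(\nu_+-\nu_-)^2/\nu_-\le CT\delta^{2\beta+1}=C$. The total variation distance is then bounded away from one. The two-point inequality at the end of the proof of Lemma \ref{lem:two}, with a positive constant in place of $1-o(1)$, gives $R_n^*\ge c\delta^\beta$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}(iii)}]
Now $A>1/2$. Choose a real even $K$ such that $\cF K\in C_c^\infty(-1,1)$, $\int K=1$, and $K^{(j)}(0)=0$ for $j\le21$. This is possible because evaluation at $0$ and the even moments are linearly independent functionals of the even function $\cF K$. Let $\varpi^2:=(A-1/2)L^2/2$, and use \eqref{eq:estimator} with $\cF k(\xi):=e^{\xi^2/2}\cF K(\xi/\varpi)$. Then $k*\phi=\varpi K(\varpi\,\cdot)$ and $|k|\le C\varpi e^{\varpi^2/2}$.

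On $\mathcal G$, the conditional variance of $\tilde\nu$ is at most
\[
\frac{C\varpi^2e^{\varpi^2}}{n\varepsilon^2}=\frac{C\varpi^2e^{\varpi^2}h^\beta}{\Lambda\varepsilon}\le h^{\beta+c}.
\]
Since $|K(x)|\le C|x|^{22}$ and $\Ex D^{22}\le Ch^{11/4}$, the first term of \eqref{eq:mean} is bounded by $C\varepsilon^{-1}\varpi\,\Ex|K(\varpi D)|\le h^{5/4}L^C$. The second term equals $\int K(x)\psi(x/\varpi)\,dx=\psi(0)+O([\psi]\varpi^{-\beta})$. By \eqref{eq:psi},
\[
\Ex\big[(\tilde\nu-\nu(0)-h\,d_\theta)^2\mathbf 1_{\mathcal G}\big]\le C(h/L^2)^\beta.
\]
Let $\tilde\nu_{2}$ be the same statistic computed from the increments of length $2h$. It satisfies this bound with $2h\,d_\theta$ in place of $h\,d_\theta$ and with its own event $\mathcal G$. The terms in $d_\theta$ cancel in $2\tilde\nu-\tilde\nu_2$, so the projection of this statistic onto $[0,M_1]$ has risk $O((h/L^2)^{\beta/2})$.

For the lower bound, let $\Psi$ be a real Schwartz function with $\Psi(0)>0$, $[\Psi]\le1$, and $\cF\Psi$ supported in $\{1\le|\xi|\le2\}$. Now put $\varpi^2:=2AL^2$ and $\psi(s):=\varpi^{-\beta}\Psi(\varpi s)$. In the notation of Lemma \ref{lem:two},
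\[
\Gamma\le\int\big(|\cF g|+|(\cF g)''|\big)\le L^Ce^{-AL^2}.
\]
The left-hand side of \eqref{eq:undetectable} is at most $C\Lambda\Gamma^2$, which tends to zero. Hence $R_n^*\ge ch^{\beta/2}L^{-\beta}$.
\end{proof}

\end{document}
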